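# Architectural Bias in Recursive Neural Networks – Integer Dimension and Finitely Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiňo and Hammer (2003) showed that a recurrent network with small weights, driven by a finite automaton, develops fractal activation patterns whose dimension is controlled by the entropy of the input. We determine what becomes of this architectural bias when sequences are replaced by trees. Consider a recursive network with $N$ neurons, an analytic sigmoid and non-singular weight matrices, driven by infinite trees from a branching tree automaton. We prove that every stationary distribution of its activations is absolutely continuous on its affine hull. This holds for all such weights, with no assumption of contraction, conformality or genericity. If every node has at least two children, the density is infinitely differentiable. For contractive networks the activation set is the closure of its relative interior, so its Hausdorff and box-counting dimensions are one and the same integer. For the standard sigmoids this integer is $N$ under an explicit condition on the input weights. For small weights and at least two children per node, the activation set has only finitely many connected components. The hierarchy of Markovian clusters, which can be infinite for sequences, thus stops at a finite depth for trees.

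## 1 Introduction

Recursive neural networks encode a labeled tree as a vector by applying the same layer at every node, from the bottom of the tree to the root (Frasconi, Gori & Sperduti, 1998). Recurrent networks are the special case in which every node has one child. In both models the hidden activations form clusters. Before reading anything into the clusters, one needs to know which of their features are forced by the architecture.

For recurrent networks with small weights, Tiňo and Hammer (2003) gave a geometric answer. The network is an iterated function system (IFS) directed by the input automaton. Under a separation condition its activation set is a Cantor set, with one level of clusters for each additional symbol of history. The dimension lies between two multiples of the input entropy and tends to zero with the recurrent weights. Their paper raises the question of architectural bias for recursive networks as well, but analyzes only sequences.

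The same picture might be expected for trees. Pollack (1989) already suggested that recursive representations become self-similar in the limit. Moreover, the Markovian property carries over: under small weights, trees that share their top levels have nearby activations (Tiňo & Hammer, 2004; Gallicchio & Micheli, 2013).

We show that the fractal picture does not carry over. Under the assumptions of Section 5, branching has three consequences.

1. For any non-singular weights, trained or untrained, every stationary distribution of activations of infinite trees has a density on an affine subspace. Its dimension is the rank of its covariance matrix.
2. For contractive networks the activation set is the closure of an open subset of that subspace. Typically the subspace is the whole state space, however small the weights and however rare the branching.
3. For small weights and at least two children at each node, there are finitely many clusters.

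Three difficulties have to be met. The input is discrete, so no smoothness is present at the start. The maps are non-linear, so the characteristic function satisfies no closed equation. Finally, with several neurons, perturbations are scaled at exponentially different rates in different directions, and invariant subspaces can confine them. We use the independence of sibling subtrees to show that all such obstructions are affine, and then prove smoothness along one minimal invariant subspace at a time.

Section 2 collects tools for measuring regularity at a given scale, and Section 3 introduces function systems directed by trees. Their geometry is determined in Section 4. Section 5 places recursive networks in this setting, and Section 6 gives the results for networks. Earlier work is discussed in Section 7. Section 8 contains examples and Section 9 concludes.

## 2 Regularity at a given scale

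We write $\|\nu\|$ for the total variation of a finite signed measure on $\mathbb R^N$. Constants $C,c>0$ may change from line to line.

Let $V\neq\{0\}$ be a linear subspace. Fix a real even Schwartz function $\varphi$ on $V$ whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\varphi_j(v)=2^{j\dim V}\varphi(2^jv)$, $\psi_0=\varphi$ and $\psi_j=\varphi_j-\varphi_{j-1}$ for $j\ge1$. For $j\ge 1$, $\psi_j$ is a rescaled copy of $\psi=\varphi_0-\varphi_{-1}$. We regard these functions as measures on $\mathbb R^N$ carried by $V$.

**Definition 2.1** *The roughness of $\nu$ along $V$ at scale $2^{-j}$ is $e_j(\nu)=\|\psi_j*\nu\|$.*

Since $\psi_j=\psi_j*\sum_{|l-j|\le1}\psi_l$, we have
$$e_j(\nu*\nu')\le e_j(\nu)\sum_{|l-j|\le1}e_l(\nu').\tag{1}$$
Convolution with a probability measure does not increase $e_j$.

**Lemma 2.2** *Let $\mu$ be a probability measure.*

*(a) If $\sum_je_j(\mu)<\infty$ and the image of $\mu$ in $\mathbb R^N/V$ is absolutely continuous, then $\mu$ is absolutely continuous.*

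*(b) Let $V=\mathbb R^N$. If $\mu$ is absolutely continuous, then $e_j(\mu)\to0$. If $e_j(\mu)=O(2^{-\alpha j})$ for every $\alpha$, then $\mu$ has a $C^\infty$ density.*

*Proof:* In (a), each $\varphi_j*\mu$ is absolutely continuous by Fubini's theorem, and these measures converge to $\mu$ in norm. In (b), the first claim holds because $(\varphi_j)$ is an approximate identity. The hypothesis of the second implies that $\hat\mu$ decays faster than any power. $\square$

For integers $t\ge0$ let $\|\nu\|_t=\sum_{|\beta|\le t}\|\partial^\beta\nu\|$, with derivatives taken along $V$. Let $\|\nu\|_{-1}$ be the supremum of $\int f\,d\nu$ over smooth $f$ with $|f|\le1$ and $|\nabla_Vf|\le1$. Bernstein's inequalities give, for $t\ge-1$,
$$\|\psi_l*\nu\|_t\le C_t2^{tl}e_l(\nu),\qquad e_j(\nu)\le C_t2^{-tj}\|\nu\|_t .$$

Consider an operator $S\nu=\Phi_*(\chi\nu)$, where $\Phi$ is a smooth diffeomorphism between open sets with $D\Phi(x)V=V$ everywhere, and $\chi$ is a smooth cutoff supported in its domain. For affine $\Phi$ we allow $\chi=1$. By the chain rule, $S$ is bounded in every norm $\|\cdot\|_t$. Since $\nu=\sum_l\psi_l*\nu$ weakly, we obtain
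$$e_j(S\nu)\le\sum_l e_j\big(S(\psi_l*\nu)\big),\qquad e_j\big(S(\psi_l*\nu)\big)\le C_t\|S\|_t\,2^{t(l-j)}e_l(\nu).\tag{2}$$
We may choose $t$ separately for each term. The same estimates apply to compositions and uniformly bounded averages of such operators. In particular, they preserve the property $e_j=O(2^{-\alpha j})$ for each $\alpha>0$.

A much weaker form of regularity is the ability to move mass without changing the measure.

**Definition 2.3** *The mobility of $\mu$ along $V$ at scale $2^{-j}$ is*
$$\tau_j(\mu)=\sup\mathbb P\big(2^{-j}\le|X'-X|<2^{1-j}\big),$$
*the supremum being over all pairs in which $X$ and $X'$ have law $\mu$ and $X'-X\in V$.*

We may symmetrize such a pair and then reset $X'=X$ off the displayed event. The marginals are unchanged. We call the result a *$j$-pair*.

Finally, the *collision probability* of a probability measure on a real vector space is $\operatorname{col}(\nu)=\sum_z\nu(\{z\})^2$. It is convex in $\nu$, and
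$$\operatorname{col}(\nu*\nu')\le\operatorname{col}(\nu),\ \text{ with equality only if }\operatorname{col}(\nu)=0\text{ or }\nu'\text{ is a point mass.}\tag{3}$$
Indeed, the atoms of $\nu*\nu'$ are given by the function $\sum_y\nu'(\{y\})\,\nu(\{\cdot-y\})$. The space $\ell^2$ is strictly convex, and a non-zero square-summable function has no non-zero period.

## 3 Function systems directed by trees

### 3.1 Branching systems

**Definition 3.1** *A branching system on $\mathbb R^N$ consists of a finite set $Q$ of states and, for each $q\in Q$:*

- *a real-analytic diffeomorphism $G_q:O_q\to O'_q$ between convex open sets;*
- *a random rule $\rho=(q_1,\dots,q_k;W_1,\dots,W_k;d)$ with $k\ge1$, states $q_i$, invertible matrices $W_i$ and a vector $d$.*

*The vector $d$ is bounded, and the rest of the rule takes finitely many values, each with positive probability. We require:*

**(I)** *the graph with edges $q\to q_i$ is strongly connected;*

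**(B)** *every state occurs among the $q_i$ in some rule with $k\ge2$.*

Rules with $k=1$ are *unary*, and the others are *branching*. A rule of $q$ defines the map
$$F_\rho(x_1,\dots,x_k)=G_q\Big(d+\sum_{i}W_ix_i\Big).$$

**Definition 3.2** *A family of probability measures $\mu_q$ with compact supports $K_q\subset O'_q$ is stationary if the following holds for each $q$. Draw a rule $\rho$ of $q$ and then independent vectors $X_i\sim\mu_{q_i}$. Then $Y=d+\sum_iW_iX_i$ lies in $O_q$, and $X=G_q(Y)$ has law $\mu_q$.*

We fix a stationary family. By continuity, $F_\rho(\prod_i K_{q_i})\subset K_q$ for every $\rho$ in the support of the rule distribution.

### 3.2 The random tree

Grow a tree from a root in state $q$ by drawing rules independently at its vertices. To remove periodicity, let each vertex instead *pause* with probability $1/2$: it gets a single child in the same state and copies the value of that child. Pauses do not affect stationarity.

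Give the vertices at depth $m$ independent values, distributed according to their states, and evaluate the tree upwards. These constructions are consistent as $m$ varies. They define an infinite tree with a value $X_u$ at every vertex $u$. Given the rule at a vertex, the subtrees of its children are independent.

Let $J_u$ be the derivative of the root value with respect to $X_u$. It is a product of one-step derivatives $\partial_iF_\rho$, which are uniformly bounded together with their inverses. For fixed $m$, the root value as a function of the values at depth $m$ has uniformly bounded second derivatives near the product of the supports.

By (I) and (B), a vertex has at least two descendants $|Q|$ levels below it with probability bounded away from zero. Because of the pauses, it also has a descendant in any prescribed state at that level with probability bounded away from zero. Hence:

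**(G)** *The number of vertices of any given state at depth $m$ tends to infinity in probability, and its mean grows exponentially.*

The *random ray* $u_0,u_1,\dots$ starts at the root and moves to a uniformly chosen child at each step. Its states form an irreducible Markov chain, whose stationary distribution we denote by $(p_q)$.

### 3.3 Consequences of the independence of siblings

A family of non-random subspaces $(V_q)$ is *invariant* if $\partial_iF_\rho(X_1,\dots,X_k)V_{q_i}=V_q$ almost surely, for all $q$ and $i$. By (I), its members have a common dimension.

**Lemma 3.3** *For each $q$ let $(X,E)$ be a random pair, where $X\sim\mu_q$ and $E$ is a linear subspace. Place independent copies at the vertices of depth $m$, according to their states. For a root in state $q$ put $E_m^q=\sum_{|u|=m}J_uE_u$. Then there is an invariant family $(V_q)$ with $\mathbb P(E^q_m=V_q)\to1$. Moreover $\dim E\le\dim V_q$ almost surely.*

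*Proof:* Let $s$ be the largest dimension that some $E^q_m$, $m\ge0$, attains with positive probability, say for $(q_0,m_0)$. If the subtree of one vertex at depth $m-m_0$ produces dimension $s$, so does the root, because the $J_u$ are invertible. By (G) for the state $q_0$, we get $\mathbb P(\dim E_m^q=s)\to1$ for every $q$.

Given a rule at the root, $E^q_{m+1}=DG_q(Y)\sum_iW_iE_m^{(i)}$, where the $E_m^{(i)}$ are independent copies of the $E_m^{q_i}$. Its dimension is at most $s$. For a branching rule, the spaces $W_iE_m^{(i)}$ therefore coincide with probability tending to one. If two independent random elements coincide with probability $1-\eta$, each has an atom of mass at least $1-\eta$. So by (B) there are non-random spaces $V_{q,m}$ with $\mathbb P(E^q_m=V_{q,m})\to1$.

A pause at the root gives $\mathbb P(E^q_{m+1}=V_{q,m})\ge\frac12\mathbb P(E^q_m=V_{q,m})$. Hence $V_{q,m}=V_q$ is constant for large $m$. The probability of the event $\partial_iF_\rho V_{q_i}=V_q$ does not depend on $m$, and by the recursion it is arbitrarily close to one. $\square$

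**Lemma 3.4** *Let $c_q\in[0,1]$ satisfy $c_q\le\mathbb E\operatorname{col}(\nu_1*\dots*\nu_k)$ for every $q$. Here, given the random rule $\rho$ of $q$, the $\nu_i$ are independent random probability measures with $\mathbb E[\operatorname{col}(\nu_i)\mid\rho]=c_{q_i}$. Then the $c_q$ are all $0$ or all $1$.*

*Proof:* By (3), $c_q\le\mathbb E\min_ic_{q_i}$. Starting from a state with maximal $c_q$ and using (I), we see that all $c_q$ are equal. Hence $\operatorname{col}(\nu_1*\dots*\nu_k)=\operatorname{col}(\nu_1)$ almost surely. Suppose the common value is positive, and take a branching rule. By (3), $\nu_2$ is a point mass whenever $\operatorname{col}(\nu_1)>0$. By independence it is almost surely a point mass, so the common value is $1$. $\square$

## 4 The geometry of $\mu_q$ and $K_q$

The next three subsections prove the following theorem.

**Theorem 4.1** *Let $(\mu_q)$ be a stationary family of a branching system, and let $A_q$ be the affine hull of $K_q$.*

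*(a) The $A_q$ have a common dimension $n$, and $\mu_q$ is absolutely continuous with respect to Lebesgue measure on $A_q$.*

*(b) $K_q$ is the closure of its interior in $A_q$.*

*(c) If there are no unary rules, the density of $\mu_q$ is $C^\infty$ on $A_q$.*

For $n=0$ the measures are point masses.

### 4.1 Reduction to the affine hull

**Lemma 4.2** *The $A_q$ have a common dimension. There are affine subspaces $B_q$ of that dimension with $G_q(B_q\cap O_q)=A_q\cap O'_q$ and, almost surely, $d+\sum_iW_iA_{q_i}=B_q$. Furthermore:*

**(Z)** *If $O$ is a connected open subset of $A_q$ meeting $K_q$, an analytic function on $O$ that vanishes on $K_q\cap O$ is zero.*

*Proof:* For $x\in K_q$ let $T_q(x)$ be the intersection of the kernels of $Df(x)$, over all analytic germs $f$ vanishing on $K_q$ near $x$. Using a countable base of balls, one sees that $T_q$ is Borel. Composing germs with $F_\rho$ shows that $\partial_iF_\rho\,T_{q_i}(X_i)\subset T_q(X)$. Apply Lemma 3.3 with $E=T_q(X)$. Since $E^q_m$ is contained in $T_q$ at the root value, we get $T_q(X)\supset V_q$ almost surely. The dimension bound then gives $T_q(X)=V_q$ almost surely.

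Let $f$ be analytic on a ball $O$ and vanish on $K_q\cap O$. For $v\in V_q$, the derivative $\partial_vf$ vanishes $\mu_q$-almost everywhere in $O$, hence on $K_q\cap O$. Iterating, we find that
$$f=0\ \text{ on }(x+V_q)\cap O\quad\text{for every }x\in K_q\cap O.\tag{4}$$
If $T_q(x)=V_q$, then finitely many such $f$ cut out a manifold of dimension $\dim V_q$ containing $K_q$ near $x$. By (4) this manifold coincides with $x+V_q$ near $x$. Thus $K_q\subset x+V_q$ near almost every $x$. In particular, the law of $X\bmod V_q$ has a positive collision probability $c_q$.

For a given rule, invariance shows that $U=W_iV_{q_i}$ does not depend on $i$. Almost surely, the map $x\mapsto F_\rho(x,X_2,\dots,X_k)-X\bmod V_q$ vanishes on $K_{q_1}$ near $X_1$. By (4), $G_q$ maps a neighborhood of $Y$ in $Y+U$ into $X+V_q$. The dimensions agree, so the image is a neighborhood of $X$ in $X+V_q$. Analytic continuation of $G_q$ and $G_q^{-1}$ over convex sets gives
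$$G_q\big((Y+U)\cap O_q\big)=(X+V_q)\cap O'_q.\tag{5}$$

So, given $\rho$, the cosets $X\bmod V_q$ and $Y\bmod U$ determine each other. By convexity of the collision probability, Lemma 3.4 applies with $\nu_i$ the law of $W_iX_i\bmod U$. Hence $c_q=1$, and $K_q$ lies in one coset of $V_q$. By (4) that coset is $A_q$, and (Z) holds. By (5), $B_q=Y+U$ is non-random and has the stated properties. $\square$

Restricting the system to the $A_q$ and $B_q$ and choosing affine coordinates gives a branching system on $\mathbb R^n$. We may therefore assume that $A_q=\mathbb R^N$ and $N\ge1$.

Now let $(V_q)$ be any invariant family. The relation $DG_q(d+\sum_iW_ix_i)\,W_1V_{q_1}=V_q$ holds for all $x_i\in K_{q_i}$. By (Z) in the variable $x_1$, it extends to the whole domain. Hence there is a subspace $U_q$ with $DG_q(y)U_q=V_q$ for all $y\in O_q$, and $W_iV_{q_i}=U_q$ for all rules of $q$.

Choose an invariant family of least positive dimension, possibly $N$. After linear changes of coordinates in the domain and range of each $G_q$, all the $U_q$ and $V_q$ equal one subspace $V$. Then:

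**(S1)** $DG_q(y)V=V$ for all $y\in O_q$, and $W_iV=V$ for all rules.

**(S2)** No invariant family has dimension strictly between $0$ and $\dim V$.

By (S1) and convexity, $G_q$ and its inverse map cosets of $V$ to cosets of $V$. Thus the system induces a branching system on $\mathbb R^N/V$. Denoting projection by a bar, $(\bar\mu_q)$ is stationary for it.

**Lemma 4.3** *If the $\bar\mu_q$ are absolutely continuous, then:*

**(S3)** *The conditional measures of $\mu_q$ on cosets of $V$ almost surely have no atoms.*

*Proof:* Let $c_q$ be the expected collision probability of $X$ given $\bar X$, or equivalently of $Y$ given $\bar Y$. Conditioning further on $\rho,\bar X_1,\dots,\bar X_k$ can only increase it. So Lemma 3.4 applies, with $\nu_i$ the conditional law of $W_iX_i$ given $\bar X_i$. We must exclude $c_q=1$, in which case $Y$ is a function of $\bar Y$. If $V=\mathbb R^N$, this contradicts $A_q=\mathbb R^N$.

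Otherwise fix a typical branching rule. Write $Y=Z_1+Z_2$ with $Z_1=W_1X_1$. The $Z_i$ are independent and their projections have densities. Let $S_i$ be bounded sets on which these densities are positive and which carry all the mass. By Fubini's theorem $Z_i=(\bar Z_i,f_i(\bar Z_i))$ for bounded measurable $V$-valued functions $f_i$, and
$$f_1(x)+f_2(y)=f(x+y)\quad\text{for almost all }(x,y)\in S_1\times S_2,$$
for some measurable $f$. Consequently $f_1(x+h)-f_1(x)=f_2(y+h)-f_2(y)$ for almost all $(h,x,y)$ with $x,x+h\in S_1$ and $y,y+h\in S_2$.

For small $h$ the set $S_2\cap(S_2-h)$ has positive measure. Averaging over it shows that $f_1(x+h)-f_1(x)=L(h)$ almost everywhere, with $L$ bounded and measurable. The set $S_1\cap(S_1-h)\cap(S_1-h-h')$ also has positive measure for small $h,h'$. Hence $L(h+h')=L(h)+L(h')$ for almost all small $h,h'$. Integrating against a bump function in $h'$ shows that $L$ agrees almost everywhere near $0$ with a smooth function, which must be linear.

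Thus $f_1$ is almost everywhere affine on the part of $S_1$ in any sufficiently small ball. A non-empty relatively open part of $K_{q_1}$ then lies in a hyperplane, contradicting (Z). $\square$

### 4.2 Smoothing along a minimal invariant subspace

In this subsection we assume (S1)–(S3). We write $e_j=\max_qe_j(\mu_q)$ and $\tau_j=\max_q\tau_j(\mu_q)$. By (S1), changing values in the tree by vectors of $V$, within the supports, changes the root value by a vector of $V$.

We first find infinitely many scales with definite mobility. We then show that each of them creates a long interval of smooth scales, which are again mobile.

**Lemma 4.4** $\limsup_j\tau_j>0$.

*Proof:* Let $X'$ be a conditionally independent copy of $X$, given $\bar X$ and the dyadic cube of side $2^{-t}$ containing $X$. By (S3), $0<|X'-X|\le\sqrt N2^{-t}$ almost surely. Since $t$ is arbitrary, $\sum_j\tau_j=\infty$.

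Suppose $\tau_j\to0$. Choose an integer $\Lambda$ such that $2^{\Lambda-1}$ bounds the one-step derivatives and their inverses. Let $R_m$ be the least expected number of vertices at depth $m$, over all choices of their state and of the root state. By (G) we can fix $m$ with $R_m\ge8(2\Lambda m+1)$.

For large $j$, choose a state and a $j$-pair for it with $\mathbb P(X'\ne X)\in[\tau_j/2,\tau_j]$. Place independent copies at the vertices of that state at depth $m$, and put $X'_u=X_u$ at the others. The two resulting root values have the same stationary law and differ by a vector of $V$.

Since $\tau_j$ is small, exactly one vertex has $X_u'\ne X_u$ with probability at least $R_m\tau_j/4$. In that event Taylor's formula puts the distance between the root values in $[2^{-j-\Lambda m},2^{1-j+\Lambda m})$. Hence $\sum_{|i-j|\le\Lambda m}\tau_i\ge R_m\tau_j/4$, and so
$$\tau_j\le\tfrac12\sup_{i\ge j-\Lambda m}\tau_i\quad\text{for all large }j.$$
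Thus $\tau_j$ decays exponentially, contradicting $\sum_j\tau_j=\infty$. $\square$

A *$\delta$-marking* specifies for each $q$ the law of a pair $(X,h)$, where $X\sim\mu_q$, $h\in V$, and either $h=0$ or $1\le|h|\le2$. For at least one state we require $\mathbb P(h\ne0)\ge\delta$. Placing the marking at depth $m$ means putting independent copies $(X_u,h_u)$ at that depth.

**Lemma 4.5** *For $\delta,\eta>0$ there are $l$ and $c>0$ with the following property. For every $\delta$-marking at depth $l$ and every root state, with probability greater than $1-\eta$,*
$$\sum_{|u|=l}\langle J_uh_u,\xi\rangle^2\ge c|\xi|^2\quad\text{for all }\xi\in V.\tag{6}$$

*Proof:* The $\delta$-markings form a weakly compact set. Let $f_l(q)$ be the probability that the vectors $J_uh_u$, $|u|=l$, fail to span $V$. It is upper semicontinuous in the marking. If they fail at the root, they fail at every child, so $f_{l+1}(q)\le\mathbb E\frac1k\sum_if_l(q_i)$, pauses included. Thus $\sum_qp_qf_l(q)$ is non-increasing in $l$.

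By Lemma 3.3 with $E=\mathbb Rh$, and by (S2), this sum tends to zero for every marking. By Dini's theorem the convergence is uniform. Fix $l$ with $f_l(q)<\eta$ for all states and markings.

Consider the markings for which, for every root state, the least eigenvalue of the form in (6) exceeds $c$ with probability greater than $1-\eta$. They form an open set. These sets increase as $c\downarrow0$ and cover all markings, so one of them suffices. $\square$

Let $\pi(u)$ be the probability, given the tree, that the random ray passes through $u$.

**Lemma 4.6** *There are constants $\lambda\in\mathbb R$ and $\kappa>0$ such that, almost surely,*
$$\tfrac1m\log_2\|J_{u_m}|_V\|\to\lambda,\qquad-\tfrac1m\log_2\pi(u_m)\to\kappa .$$

*Proof:* Give the root state the law $(p_q)$. The second limit is the ergodic theorem for the finite chain of states and numbers of children along the ray. It is positive by (B).

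The subtrees $\mathcal T_m$ rooted at $u_m$, with their rules and values, form a stationary Markov chain. Kingman's (1968) subadditive ergodic theorem gives a bounded shift-invariant limit $\lambda$, at first possibly random. Put $\ell(\mathcal T_0)=\mathbb E[\lambda\mid\mathcal T_0]$. Then
$$\ell(\mathcal T_m)=\mathbb E[\lambda\mid\mathcal T_0,u_1,\dots,u_m]\to\lambda .$$
The law of $\ell(\mathcal T_m)-\lambda$ does not depend on $m$, so $\ell(\mathcal T_m)=\lambda$. Hence $\ell$ has the same value at a vertex and at each of its children. Siblings are independent, so by (B) this value is non-random for each state. By (I) it is the same for all states. $\square$

Put $\gamma=\kappa/14$. The next lemma supplies displacements that are individually small and collectively large in *every* direction of $V$, even when each single $J_u$ is very far from conformal.

**Lemma 4.7** *Let $\delta,\eta>0$ and let $m$ be sufficiently large. For every $\delta$-marking at depth $m$ and every root state, with probability at least $1-\eta$, the set $S=\{u:|u|=m,\ |J_uh_u|\le2^{(\lambda+2\gamma)m}\}$ satisfies*
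$$\sum_{u\in S}\langle J_uh_u,\xi\rangle^2\ge2^{2(\lambda+5\gamma)m}|\xi|^2\quad\text{for all }\xi\in V.$$

*Proof:* Take $l$ from Lemma 4.5 for the parameters $(\delta,1/16)$, and first place the marking at depth $m'+l$. Call a vertex $w$ at depth $m'$ *regular* if (6) holds in its subtree and
$$2^{(\lambda-\gamma)m'}\le\|J_w|_V\|\le2^{(\lambda+\gamma)m'},\qquad\pi(w)\le2^{-13\gamma m'}.$$
By Lemma 4.6, $u_{m'}$ is regular with probability at least $7/8$ for large $m'$, uniformly in the marking. By Markov's inequality, with probability at least $1/2$ the regular vertices have total $\pi$-mass at least $1/2$. There are then at least $\frac122^{13\gamma m'}$ of them.

The marked descendants $u$ of a regular vertex $w$ satisfy
$$|J_uh_u|\le C2^{(\lambda+\gamma)m'},\qquad\sum_u|J_uh_u|^2\ge c\|J_w|_V\|^2 .$$
Let $S_0$ consist of the marked descendants of all regular vertices. On the event above, the form $\sum_{u\in S_0}\langle J_uh_u,\xi\rangle^2$ has trace at least $c2^{(2\lambda+11\gamma)m'}$. For a measurably chosen top unit eigenvector $h^*\in V$, we therefore have
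$$\sum_{u\in S_0}\langle J_uh_u,\xi\rangle^2\ge c\,2^{(2\lambda+11\gamma)m'}\langle h^*,\xi\rangle^2\quad\text{for all }\xi\in\mathbb R^N.\tag{7}$$
Off that event put $h^*=0$. The root value together with $h^*$ is a $\frac12$-marking.

Now take $l'$ from Lemma 4.5 for $(1/2,\eta)$, and let $m=l'+m'+l$. Apply (7) in the subtree of each vertex $w'$ at depth $l'$, with $J_{w'}^T\xi$ in place of $\xi$. Sum over $w'$ and apply (6) to the marks $h^*_{w'}$. With probability at least $1-\eta$ this gives the lower bound $c2^{(2\lambda+11\gamma)m}|\xi|^2$, using only vertices with $|J_uh_u|\le C2^{(\lambda+\gamma)m}$. The constants do not depend on $m$ or on the marking, and the claim follows. $\square$

Given $\eta>0$, call an integer $i$ *good* if $e_i\le(2+\|\psi\|)\eta$ and $\tau_{i'}>1/100$ for some $i'$ with $|i'-i|\le3$.

**Lemma 4.8** *Let $\delta>0$ and $0<\eta\le1/2$. For every sufficiently large $m$ there is $j_0$ such that, if $j\ge j_0$ and $\tau_j>\delta$, all integers $i$ with*
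$$(\lambda+3\gamma)m\le j-i\le(\lambda+4\gamma)m$$
*are good.*

*Proof:* Choose $j$-pairs so that $h=2^j(X'-X)$ defines a $\delta$-marking, and place them at depth $m$. Put $v_u=2^{i-j}J_uh_u$. On the event of Lemma 4.7,
$$|v_u|\le2^{-\gamma m}\quad(u\in S),\qquad\sum_{u\in S}\langle v_u,\xi\rangle^2\ge2^{2\gamma m}|\xi|^2\quad(\xi\in V).\tag{8}$$
In any case $\sum_u|v_u|\le R:=C^m$, for a constant $C>1$.

Take independent fair bits $\omega_u$ and give vertex $u$ the value $X_u+\omega_u(X_u'-X_u)$. The resulting root value $X^\omega$ has law $\mu_q$. By Taylor's formula,
$$X^\omega=X^0+2^{-i}\Big(\sum_u\omega_uv_u+O_m(2^{-j})\Big),\tag{9}$$
and the error lies in $V$.

Condition on the rules and the pairs, and suppose (8) holds. Let $\sigma$ be the law of $\sum_u\omega_uv_u$. On the annulus $1/2\le|\xi|\le2$, which supports $\hat\psi$,
$$|\hat\sigma(\xi)|\le\prod_{u\in S}\big|\cos\tfrac12\langle v_u,\xi\rangle\big|\le\exp(-2^{2\gamma m}/32).$$
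We use Fourier inversion inside the ball of radius $2R$ and the tail of $\psi$ outside it. For large $m$ this gives
$$\|\psi*\sigma\|\le CR^{\dim V}\exp(-2^{2\gamma m}/32)+\int_{|v|>R}|\psi|\le\eta .$$
The error in (9) changes this norm by at most $\|\nabla\psi\|_{L^1}O_m(2^{-j})$, which is at most $\eta$ for large $j$. Averaging over the conditioning gives $e_i\le(2+\|\psi\|)\eta$.

For mobility, when (8) holds choose $S'\subset S$ with $1\le\sum_{u\in S'}|v_u|^2\le2$. Otherwise let $S'=\emptyset$. Obtain $\omega'$ by flipping the bits in $S'$. Then $\omega'$ is also conditionally uniform, so $X^{\omega'}$ has law $\mu_q$. Up to the error in (9), $2^i(X^{\omega'}-X^\omega)$ equals $Z=\sum_{u\in S'}\pm v_u$, with independent signs.

Given (8), we have $1\le\mathbb E|Z|^2\le2$ and $\mathbb E|Z|^4\le3(\mathbb E|Z|^2)^2$. The Paley–Zygmund and Chebyshev inequalities yield $\mathbb P(1/2\le|Z|\le8)\ge3/16-1/32=5/32$. So for large $j$, the distance $|X^{\omega'}-X^\omega|$ lies in $[2^{-i-2},2^{-i+4})$ with probability at least $5/64$. One of the six dyadic subintervals has probability greater than $1/100$. $\square$

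**Proposition 4.9** *Under (S1)–(S3), $e_j\to0$.*

*Proof:* By Lemma 4.4, choose $\delta\le1/100$ with $\tau_j>\delta$ infinitely often. Fix $\eta\le1/2$. Take $m$ so large that Lemma 4.8 applies and the interval $[(\lambda+3\gamma)m+3,\ (\lambda+4\gamma)m-3]$ contains two consecutive non-zero integers $t,t+1$.

There are arbitrarily large good integers. There is also $j_1$ such that, whenever $i\ge j_1$ is good, so are $i-t$ and $i-t-1$. Every large integer is a sum of terms equal to $|t|$ or $|t+1|$. If $t<0$, we reach all large integers by going up from one good integer. If $t>0$, we reach any $i\ge j_1$ by going down from a sufficiently large good integer.

In both cases $\limsup_j e_j\le(2+\|\psi\|)\eta$, and $\eta$ is arbitrary. $\square$

### 4.3 Absolute continuity and smoothness

From here on pauses are not needed.

**Lemma 4.10** *Assume (S1). If $e_j\to0$, then $e_j=O(2^{-\alpha j})$ for some $\alpha>0$.*

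*Proof:* We work with $Q$-tuples of measures and take maxima over $q$ in all norms. Let $(S\nu)_q=(G_q)_*(\chi_q\nu_q)$, where the cutoff $0\le\chi_q\le1$ equals $1$ on $G_q^{-1}(K_q)$. Let $\beta_q$ be the law of $Y$ restricted to the event $k\ge2$. Stationarity reads $\mu=\mathcal U\mu+S\beta$, where
$$\mathcal U\nu=S\Big(\mathbb E\big[1_{\{k=1\}}(d+W_1\,\cdot)_*\nu_{q_1}\big]\Big)_{q\in Q}.$$

By (I) and (B), the probability of $t$ consecutive unary rules is at most $C\theta^t$ for some $\theta<1$. Hence
$$\mu=\sum_{t\ge0}\mathcal U^tS\beta,\qquad\|\mathcal U^tS\|_0\le C\theta^t,\qquad\|\mathcal U^tS\|_{\pm1}\le C_1^{t+1}.$$
Choose $s\in(0,1)$ with $\theta^{1-s}C_1^s<1$. By (2) and the inequality $\min(a,b)\le a^{1-s}b^s$,
$$e_j\le C\sum_l\sum_t\min\big(\theta^t,C_1^t2^{-|j-l|}\big)e_l(\beta)\le C\sum_l2^{-s|j-l|}e_l(\beta).$$

By (1), by (2) for the maps $W_1,W_2$, and by the Cauchy–Schwarz inequality,
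$$e_l(\beta)\le C\Big(\sum_i2^{-|l-i|}e_i\Big)^2\le C\sum_i2^{-|l-i|}e_i^2.$$
Therefore $e_j\le C\sum_l2^{-s|j-l|}e_l^2$. Since $e_l\to0$, for every $\eta>0$ we get
$$e_j\le C_\eta2^{-sj}+\eta\sum_l2^{-s|j-l|}e_l .$$
The finite numbers $M_L=\sup_j2^{s\min(j,L)/2}e_j$ thus satisfy $M_L\le C_\eta+C\eta M_L$. For small $\eta$ they are bounded independently of $L$. $\square$

*Proof of Theorem 4.1:* By Lemma 4.2 we may assume $A_q=\mathbb R^N$.

(a) We use induction on $N$, the case $N=0$ being trivial. Choose $V$ satisfying (S1) and (S2). The supports of the $\bar\mu_q$ affinely span $\mathbb R^N/V$, so these measures are absolutely continuous by induction. Lemma 4.3 gives (S3). Proposition 4.9 and Lemma 4.10 give $\sum_je_j<\infty$, and Lemma 2.2(a) applies.

(b) Take a branching rule and points $x_i\in K_{q_i}$. By (a), every neighborhood of $x_i$ meets $K_{q_i}$ in positive Lebesgue measure. By Steinhaus' theorem, a sum of two sets of positive measure has non-empty interior. Hence $F_\rho(x_1,\dots,x_k)$ is a limit of interior points of $K_q$. Unary rules preserve this property, and almost surely only finitely many of them precede the first branching. Such points are therefore dense in $K_q$.

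(c) Now take $V=\mathbb R^N$, which satisfies (S1). By (a), Lemma 2.2(b) and Lemma 4.10, $e_j=O(2^{-\alpha j})$ for some $\alpha>0$. Without unary rules we have $\mu=S\beta$. So (1) and (2) improve $\alpha$ to $2\alpha$. We iterate and apply Lemma 2.2(b). $\square$

### 4.4 Connected components

The support of a smooth density can have infinitely many components. A separate, deterministic argument rules this out.

**Theorem 4.11** *Suppose there are finitely many rules, all branching. Suppose also that there are compact convex sets $D_q\supset K_q$ such that each $F_\rho$ maps $\prod_iD_{q_i}$ into $D_q$ and satisfies there*
$$\sum_i\|\partial_iF_\rho\|\le r<1,\qquad\|(\partial_iF_\rho)^{-1}\|\le r^{-3/2}.$$
*Then each $K_q$ has finitely many connected components.*

*Proof:* The hypotheses survive restriction to the affine hulls with their Euclidean metrics. So by Theorem 4.1 we may assume that each $K_q$ contains a ball $B(z_q,c_0)$ of $\mathbb R^N$.

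A *pattern* is a finite tree built from the rules, whose terminal vertices carry only a state. Its *value* is obtained by putting $z_q$ at each terminal vertex of state $q$ and evaluating. By contraction, the values of patterns with root state $q$ are dense in $K_q$. To *cut* a pattern at a vertex is to make that vertex terminal.

Call a pattern *minimal* if no pattern with the same root state and fewer vertices has its value in the same component. The maps $F_\rho$ send products of components into components. Hence the subtree at any vertex of a minimal pattern is minimal. It suffices to bound the height of minimal patterns. Then finitely many components contain a dense subset of $K_q$, and since they are closed they cover it.

*Step 1: minimal patterns are balanced.* Let $h_-(w)$ and $h_+(w)$ be the least and greatest distances from an internal vertex $w$ to a terminal vertex below it. Vary a nearest terminal value over its ball. By the bound on inverse derivatives, the value at $w$ covers a ball of radius $c_0r^{3h_-(w)/2}$ about its original position. This ball lies in one component.

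Cutting at a deepest internal vertex in the subtree of $w$ moves the value at $w$ by at most $Cr^{h_+(w)}$. By minimality the new value is outside the ball. Therefore
$$h_-(w)\ge\tfrac23h_+(w)-C.\tag{10}$$

*Step 2: bounded distortion.* Let $L$ be the set of internal vertices all of whose children are terminal. Since all rules branch, $|L|\ge2^{h_-(\mathrm{root})-1}$. By (10) it is enough to bound $|L|$.

Regard the root value as a function $\Phi(x)$ of the values $x_u$, $u\in L$, each ranging over the set $D_q$ of its state. Let $x^0$ be the original values. As in Step 1, the ball $B(x_u^0,c_1)$ with $c_1=c_0r^{3/2}$ lies in the corresponding set $K_q$.

Fix $u\in L$ and two configurations $x,x'$. Let $H_s,H'_s$ be the one-step derivatives along the path from $u$, at its ancestor $s$ levels higher. By (10), every vertex of $L$ below that ancestor is at distance at least $2s/3-C$ from it. Thus $\|H_s^{-1}H_s'-I\|\le Cr^{2s/3}$. For $M_s=H_s\cdots H_1$ and $M_s'=H_s'\cdots H_1'$ we have
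$$M_s^{-1}M'_s=\big(M_{s-1}^{-1}H_s^{-1}H'_sM_{s-1}\big)\,M_{s-1}^{-1}M'_{s-1}.$$
Since $\|M_s\|\,\|M_s^{-1}\|\le r^{-s/2}$, the first factor has norm at most $1+Cr^{s/6}$. Hence $\|J_u(x)^{-1}J_u(x')\|\le C$. As quadratic forms,
$$J_u(x')J_u(x')^T\le C\,J_u(x)J_u(x)^T,\tag{11}$$
with $C$ independent of the pattern.

*Step 3: one vertex can be compensated by the others.* Put $\Sigma=\sum_{v\in L}J_vJ_v^T$. We have $\sum_v\operatorname{tr}(J_v^T\Sigma^{-1}J_v)=N$. So at $x^0$ some $u\in L$ satisfies $J_uJ_u^T\le(N/|L|)\Sigma$. Let $\Sigma'=\Sigma-J_uJ_u^T$. If $|L|\ge2N$, then (11) gives $J_uJ_u^T\le(C/|L|)\Sigma'$ at every configuration.

Starting from $x^0$, move $x_u$ in unit time along the segment to the point $z_q$ of its state. This segment need not lie in $K_q$. Move the other coordinates according to
$$\dot x_v=-J_v^T(\Sigma')^{-1}J_u\dot x_u,\qquad v\ne u.$$
Then $\Phi$ stays constant, and
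$$\sum_{v\ne u}|\dot x_v|^2=\dot x_u^TJ_u^T(\Sigma')^{-1}J_u\dot x_u\le C/|L|.$$
If $|L|$ is large, each $x_v$ remains in $B(x_v^0,c_1)$. At the end, all coordinates lie in the supports and the root value is the original one.

Now return each $x_v$, $v\ne u$, to $x_v^0$ inside its ball. The root value follows a path in its support, ending at the value of the pattern cut at $u$. This contradicts minimality, so $|L|$ is bounded. $\square$

## 5 Recursive networks as branching systems

A recursive network with $N$ neurons assigns to a node with label $a$, whose children have activations $x_1,\dots,x_k$, the activation
$$x=G\Big(d_a+\sum_{i=1}^kW_ix_i\Big).\tag{12}$$
Here $d_a$ is the bias plus the weighted input code of $a$, and $G$ applies a function $g$ to each coordinate. We assume that the $W_i$ are non-singular and that $g$ is bounded and real-analytic with $g'>0$. Thus $G$ is an analytic diffeomorphism from $\mathbb R^N$ onto $\Omega^N$, where $\Omega=g(\mathbb R)$.

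The input comes from a stochastic tree automaton. It has finitely many productions $q\to a(q_1,\dots,q_k)$, each with positive probability. Productions with $k=0$ create leaves. We call the automaton *branching* if it satisfies (I) and (B) and produces an infinite tree with positive probability from every state. Examples are supercritical labeled Galton–Watson trees of bounded degree, and strongly connected Markov labelings of a full binary tree.

Stationary activation laws are defined as in Definition 3.2, now allowing $k=0$. They exist for all weights, by Schauder's fixed point theorem. If the activation laws of trees truncated at depth $m$ converge, their limit is stationary. As in Section 3.2, a stationary family defines a random tree with activations. We write $\mu_q$ for the law of its root activation *given that the tree is infinite*, and $K_q$ for the support of $\mu_q$.

**Lemma 5.1** *For a branching automaton, $(\mu_q)$ is a stationary family of a branching system with $G_q=G$.*

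*Proof:* Condition on the production at the root and on the non-empty set $I$ of children with infinite subtrees. The activations $X_i$, $i\in I$, are independent with laws $\mu_{q_i}$. They are also independent of the bounded vector $d=d_a+\sum_{i\notin I}W_iX_i$. This defines a random rule. The set $I$ consists of all children with positive probability, so (I) and (B) are inherited. $\square$

Let $\ell_{\max}$ and $\ell_{\min}$ be the extreme values of $g'$ over the coordinates of all net inputs in (12) with $x_i\in\overline\Omega{}^N$. Put
$$r_{\max}=\ell_{\max}\sum_i\|W_i\|,\qquad r_{\min}=\ell_{\min}\min_i\|W_i^{-1}\|^{-1}.$$

The network is *contractive* if $r_{\max}<1$. Every infinite tree then has a well-defined activation, approximated within $Cr_{\max}^m$ by its truncation at depth $m$. The stationary family is unique. The set of infinite derivations is compact, the conditioned source has full support on it, and the activation is continuous. Hence $K_q$ is exactly the set of activations of infinite trees generated from $q$.

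## 6 Recursive networks driven by tree automata

**Theorem 6.1** *Let the network (12), with arbitrary non-singular weights, be driven by a branching automaton. For every stationary family there is an integer $n$ such that each $\mu_q$ is absolutely continuous on an $n$-dimensional affine subspace. The set $K_q$ is the closure of its interior in that subspace, and*
$$\dim_HK_q=\dim_B^-K_q=\dim_B^+K_q=\operatorname{rank}\operatorname{Cov}(\mu_q)=n .$$
*If every production has at least two children, the density is $C^\infty$.*

*Proof:* Apply Lemma 5.1 and Theorem 4.1. A bounded set with interior in an $n$-dimensional affine space has Hausdorff and box-counting dimension $n$. The rank of a covariance matrix is the dimension of the affine hull of the support. $\square$

The integer $n$ can be less than $N$, for example when two neurons have identical incoming weights. For the standard sigmoids a simple condition excludes all such relations.

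**Theorem 6.2** *In Theorem 6.1, let $g$ be $\tanh$ or the logistic function. Suppose there are productions $q\to a(q_1,\dots,q_k)$ and $q\to b(q_1,\dots,q_k)$, $k\ge1$, such that the coordinates of $d_a-d_b$ have distinct non-zero absolute values. Then $n=N$.*

*Proof:* Put $v=d_a-d_b$. The space $B_q$ of Lemma 4.2 contains two points differing by $v$. So it contains a line $y+\mathbb Rv$, whose image under $G$ lies in $A_q$. If $A_q\ne\mathbb R^N$, some non-trivial combination $\sum_ic_ig(y_i+tv_i)$ is constant in $t$. Differentiating gives
$$\sum_ic_iv_ig'(y_i+tv_i)=0 .$$
As $|z|\to\infty$, $g'(z)$ is asymptotic to $4e^{-2|z|}$ for $\tanh$ and to $e^{-|z|}$ for the logistic function. Among the non-zero terms, the one with least $|v_i|$ dominates as $t\to\infty$, a contradiction. $\square$

Given two such productions with distinct input codes, the condition holds for almost all input weights. It places no further restriction on the $W_i$.

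**Theorem 6.3** *In Theorem 6.1, suppose every production has at least two children and*
$$r_{\max}<1,\qquad r_{\max}^{3/2}\le r_{\min}.\tag{13}$$
*Then $K_q$ has finitely many connected components. There is a depth $m$ such that any two trees from $q$ that agree down to depth $m$ have activations in the same component.*

*Proof:* Apply Theorem 4.11 with $D_q=\overline\Omega{}^N$ and $r=r_{\max}$. The finitely many compact components are at positive distances from one another. Activations of trees that agree to depth $m$ differ by at most $Cr_{\max}^m$. $\square$

Condition (13) is a condition of small weights. If $W_i=tW_i^0$ with fixed non-singular $W_i^0$, then $r_{\max}\le Ct$ and $r_{\min}\ge ct$ for $0<t\le1$. The three theorems therefore combine as follows.

**Corollary 6.4** *Under the assumptions of Theorem 6.2, let every production have at least two children, and let $W_i=tW_i^0$. For all sufficiently small $t>0$, the activation set is a finite union of disjoint connected compact sets, each the closure of its interior in $\mathbb R^N$. The activations have a $C^\infty$ density on $\mathbb R^N$.*

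## 7 Discussion

For sequences, the upper bound of Tiňo and Hammer (2003) is the input entropy divided by $-\log r_{\max}$. It tends to zero with the weights. Under the condition of Theorem 6.2, adding one binary production of any positive probability to a one-state source raises the dimension to $N$. For recursive networks, the limiting dimension then says nothing about the entropy of the source. Nor can training change it while that condition holds and the matrices stay non-singular.

The Markovian bias of recursive networks (Tiňo & Hammer, 2004; Gallicchio & Micheli, 2013) says that trees with the same top levels have close activations. Theorem 6.3 limits the converse. A recurrent network in the disjoint case of Tiňo and Hammer separates suffixes of every length by positive gaps. One such network therefore supports every finite-memory classification, given a suitable readout. In the setting of Theorem 6.3, a two-class partition with any positive margin is constant on components. A fixed recursive network supports only finitely many of them, and all depend on the same finite number of top levels.

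Exact decoding of infinite trees also fails, for all non-singular weights with $n\ge1$. At a branching node the activations of the infinite subtrees have a joint density. By Fubini's theorem, any measurable guess at one of them from the parent's activation is wrong almost surely. This does not conflict with injective encoding of the countably many finite trees.

Contractive maps of several variables and their attractors are studied as generalized IFSs (Mihail & Miculescu, 2008). For ordinary non-linear, non-conformal IFSs, exact dimension formulas are known for almost all parameters in transversal families (Feng & Simon, 2022) and for broad planar classes (Li, Pan, Tong & Xu, 2026). Theorem 4.1 applies in every dimension and has no exceptional parameters.

Definition 3.2 is a recursive distributional equation in the sense of Aldous and Bandyopadhyay (2005). The closest earlier regularity results we know concern linear equations (Fill & Janson, 2000; Liu, 2001), including systems in several dimensions (Leckey, 2019). They rest on a closed equation for the characteristic function, which the sigmoid destroys.

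Several ideas in our proofs come from elsewhere. Repeated convolution as a source of uniformity along subspaces is central to Hochman (2014, 2015). Decomposition into two-point measures, and the multiplication of small-scale irregularities under convolution, appear in Varjú (2019). The latter idea is developed further, together with variance summation, by Kittle and Kogler (2024), who note that their methods do not reach non-conformal measures. Here Lemmas 3.3, 4.2, 4.3 and 4.7 use branching to overcome non-conformality. Markov chains on subtrees, as in Lemma 4.6, were used by Lyons, Pemantle and Peres (1995). Step 3 of Theorem 4.11 is in the spirit of the Shapley–Folkman lemma (Starr, 1969). The linear independence of sigmoids used in Theorem 6.2 is classical (Sussmann, 1992).

Our arguments give no useful bound on the scale at which smoothness begins. We also do not know whether the second inequality in (13) is necessary.

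## 8 Examples

A linear branching system shows why the activations can look fractal at moderate resolution. Let $x=a+t(x_1+x_2)$, with independent fair labels $a\in\{0,1\}$ and $0<t<1/2$. Counting the ones at each level gives
$$K=\Big\{\sum_{m\ge0}k_mt^m:\ k_m\in\{0,1,\dots,2^m\}\Big\}.$$
Consecutive values of $k_m$ are separated by a gap exactly when $\sum_{j>m}(2t)^j<t^m$. Let $m_0$ be the least $m\ge 0$ with $2^{m+1}t\ge1-2t$. Levels before $m_0$ create gaps, and the remaining levels fill an interval. So $K$ consists of
$$\prod_{m<m_0}(2^m+1)\quad\text{intervals of length}\quad\frac{(2t)^{m_0}}{1-2t}.$$
For $t=0.05$ there are $270$ intervals of length about $10^{-4}$. A box-counting estimate at coarser scales sees four levels of nested clusters, although the dimension is $1$.

Unary rules must be excluded from Theorems 4.1(c) and 4.11. Take $t<1/3$. Use the rule $x=tx_1$ with probability $p\in(0,1)$, and $x=1+t(x_1+x_2)$ otherwise. Apart from $0$, the support lies in the disjoint intervals $t^m[1,1/(1-2t)]$ and meets each of them. It therefore has infinitely many components. The interval $[0,t^m/(1-2t)]$ has mass $p^m$, so the density is unbounded if $p>t$.

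Some condition on the matrices is also needed. If $W_2=0$, a binary network reads only the leftmost path, and the fractals of the recurrent case return.

## 9 Conclusion

Fractal activation patterns are a feature of networks that read sequences, and they do not survive branching. For recursive networks with non-singular weights driven by a branching automaton, the stationary activations of infinite trees have a density on an affine subspace, whatever the size of the weights. When every node has at least two children the density is smooth. If in addition the weights are small, the hierarchy of clusters ends after finitely many levels.

## References

Aldous, D.J., & Bandyopadhyay, A. (2005). A survey of max-type recursive distributional equations. *Annals of Applied Probability*, 15, 1047–1110.

Feng, D.-J., & Simon, K. (2022). Dimension estimates for $C^1$ iterated function systems and repellers. Part II. *Ergodic Theory and Dynamical Systems*, 42. arXiv:2106.14393.

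Fill, J.A., & Janson, S. (2000). Smoothness and decay properties of the limiting Quicksort density function. In *Mathematics and Computer Science* (pp. 53–64). Basel: Birkhäuser.

Frasconi, P., Gori, M., & Sperduti, A. (1998). A general framework for adaptive processing of data structures. *IEEE Transactions on Neural Networks*, 9(5), 768–786.

Gallicchio, C., & Micheli, A. (2013). Tree echo state networks. *Neurocomputing*, 101, 319–337.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180, 773–822.

Hochman, M. (2015). On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$. arXiv:1503.09043.

Kingman, J.F.C. (1968). The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B*, 30, 499–510.

Kittle, S., & Kogler, C. (2024). On absolute continuity of inhomogeneous and contracting on average self-similar measures. arXiv:2409.18936.

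Leckey, K. (2019). On densities for solutions to stochastic fixed point equations. *Random Structures & Algorithms*, 54, 528–558.

Li, J., Pan, W., Tong, Y., & Xu, D. (2026). Dimensions of surface repellers and attractors of non-linear planar IFSs. arXiv:2608.30744.

Liu, Q. (2001). Asymptotic properties and absolute continuity of laws stable by random weighted mean. *Stochastic Processes and their Applications*, 95, 83–107.

Lyons, R., Pemantle, R., & Peres, Y. (1995). Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure. *Ergodic Theory and Dynamical Systems*, 15, 593–619.

Mihail, A., & Miculescu, R. (2008). Applications of fixed point theorems in the theory of generalized IFS. *Fixed Point Theory and Applications*, 2008, 312876.

Pollack, J.B. (1989). Implications of recursive distributed representations. In *Advances in Neural Information Processing Systems 1* (pp. 527–536).

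Starr, R.M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 25–38.

Sussmann, H.J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 589–593.

Tiňo, P., & Hammer, B. (2003). Architectural bias in recurrent neural networks: fractal analysis. *Neural Computation*, 15(8), 1931–1957.

Tiňo, P., & Hammer, B. (2004). On early stages of learning in connectionist models with feedback connections. In *AAAI Fall Symposium on Compositional Connectionism in Cognitive Science*.

Varjú, P.P. (2019). Absolute continuity of Bernoulli convolutions for algebraic parameters. *Journal of the American Mathematical Society*, 32, 351–397.
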